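# The Price of Bregman Geometry in Online Bilevel Optimization: Tight Local Regret with Black-Box Proximal Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The online Bregman bilevel optimizer (OBBO) of Bohne, Rosenberg, Kazantsev and Polak takes one proximal step per round. Its local regret bound has leading term $T/w$ for horizon $T$ and window $w$. We determine how far this term can be improved by learners that, like OBBO, access the regularizer only through Bregman proximal steps. Suppose the domain and hypergradients are bounded, the step size is fixed, and the dimension is unrestricted. With $B$ steps per round and a distance generating function of condition number at most $\chi\in[1,\infty]$, the minimax regret is
$$\Theta\Big(\frac T{w^2}+T\min\Big\{\frac1{Bw},\frac{\chi^{2/3}}{(Bw)^{4/3}}\Big\}\Big).$$
With one step per round, the optimal rate is therefore $T/w^{4/3}$ in Euclidean geometry, and it degrades to $T/w$ at $\chi=\sqrt w$. The lower bounds hold for randomized learners that know the geometry and observe both objectives exactly. The rate $T/w$ is also unavoidable for the negative entropy on a polytope of exponential dimension, on streams for which the entire OBBO bound, including its variation terms, is $O(T/w)$.

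## 1 Introduction

In online bilevel optimization (OBO), a learner chooses outer variables $\lambda_1,\dots,\lambda_T\in\mathcal X\subset\mathbb R^{d_1}$ against a sequence of problems
$$\min_{\lambda\in\mathcal X}\ F_t(\lambda)+h(\lambda),\qquad F_t(\lambda)=f_t\big(\lambda,\widehat\beta_t(\lambda)\big),\qquad \widehat\beta_t(\lambda)=\arg\min_\beta g_t(\lambda,\beta).$$
The inner objective $g_t$ is strongly convex in $\beta$, the function $F_t$ may be nonconvex, and the regularizer $h$ is convex.

Bohne et al. [3] brought nonsmooth regularizers and Bregman divergences to this problem. Their algorithm OBBO averages the last $w$ stored hypergradients and takes one Bregman proximal step. They measure regret by the squared length of that step under exact hypergradients. Their stated bound is $O(T/w+V_{1,T}+\kappa_g^2H_{2,T})$, where $V_{1,T}$ and $H_{2,T}$ measure drift and $\kappa_g$ is the inner condition number. They leave lower bounds open.

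The known lower bounds for windowed local regret are of order $T/w^2$ [9, 11] and do not involve the regularizer or the geometry. They leave open (i) whether $T/w$ can be improved with the same number of proximal steps, (ii) whether the answer depends on the divergence, and (iii) how much additional steps help.

We answer these questions up to absolute constants when $h$ is available only through proximal steps (Theorem 5.3). Acceleration improves the rate to $\chi^{2/3}T/w^{4/3}$ when $\chi\le\sqrt w$, and this is optimal. For larger $\chi$, the OBBO update is minimax optimal. Theorem 5.4 matches the full bound of [3] in $T$ and $w$ for the negative entropy. The hard instances have linear $F_t$ and a fixed inner problem, so the term $T/w$ can be forced by the proximal step alone. The restriction on access to $h$ is necessary: a learner that knows $h$ can simulate arbitrarily many steps and attain $O(T/w^2)$.

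## 2 Related Work

In single-level online optimization, Hazan, Singh and Zhang [9] introduced local regret and proved an $\Omega(T/w^2)$ lower bound. We reuse their argument for that term. Aydore, Zhu and Foster [2] proposed averaging gradients at the points where they were observed. Hallak [8] bounds the stationarity regret of a single-call proximal gradient method by a variation measure, and our analysis of OBBO uses a similar summation by parts. Kamijima, Marumo and Takeda [12] study accelerated tracking of time-varying convex problems.

In offline optimization, Güler [7] accelerated the proximal point method, and Lan, Ouyang and Zhang [13] obtained small gradients by accumulative regularization. Our accelerated algorithm adapts these two techniques. Bregman proximal steps can be accelerated under a triangle scaling condition [20]. For gradient oracles under relative smoothness, Dragomir et al. [5] ruled out acceleration when the kernel is also a black box, and Aguirre and Ostrovskii [1] did so for the entropy.

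The lower bounds of [1, 5] concern function values. A Bregman step can be short far from any minimizer [4], so a lower bound on step length needs a further mechanism. We take maxima of affine functions from [16], a Huber-type kernel from [5], and the use of hidden random directions from work such as [19]. The new ingredient is a coupling of coordinates that keeps the step long wherever the learner plays.

In OBO, windowed upper bounds appear in [3, 14, 18], and Nazari et al. [15] treat stochastic regret without a window. The closest lower bounds are those of Jia, Wang and Chen [11]. For algorithms obeying a span condition, they prove $\Omega(1+V_{1,T})$ without a window. They also prove $\Omega(T/W^2)$, where $W$ is the total window weight, for a different regret that averages both objectives.

## 3 Preliminaries

### 3.1 Notations and Assumptions

Norms are Euclidean, $x[j]$ is the $j$-th entry of $x$, and $\mathbf 1$ is the all-ones vector. The symbol $\asymp$ hides only absolute constants.

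**Assumption A.** The set $\mathcal X$ is closed and convex with diameter at most $S$. The function $h:\mathbb R^{d_1}\to\mathbb R$ is convex, and a minimizer $\lambda_0$ of $h$ on $\mathcal X$ is given.

**Assumption B.** Each $F_t$ is differentiable, with $\|\nabla F_t\|\le G$ on $\mathcal X$.

**Assumption C.** The distance generating function $\phi$ is continuously differentiable and $\rho$-strongly convex on $\mathcal X$.

We say that $\phi$ has *condition number at most $\chi$* if, on all of $\mathbb R^{d_1}$, it is $\rho$-strongly convex with a $\chi\rho$-Lipschitz gradient. The case $\chi=1$ is Euclidean. The case $\chi=\infty$ means Assumption C alone, as in [3].

The assumptions of [3] on the objectives are that $f_t$ is $\ell_{f,0}$-Lipschitz with a Lipschitz gradient, and that $g_t$ is $\mu_g$-strongly convex in $\beta$ with an $\ell_{g,1}$-Lipschitz gradient and Lipschitz second derivatives. They imply Assumption B with $G=\ell_{f,0}(1+\kappa_g)$, where $\kappa_g=\ell_{g,1}/\mu_g$. All our hard instances satisfy them.

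### 3.2 Bregman Proximal Gradient

Let $\mathcal D_\phi(\lambda,u)=\phi(\lambda)-\phi(u)-\langle\nabla\phi(u),\lambda-u\rangle$. The proximal step of size $a>0$ is
$$P_a(u,q)=\arg\min_{\lambda\in\mathcal X}\Big\{\langle q,\lambda\rangle+h(\lambda)+\tfrac1a\mathcal D_\phi(\lambda,u)\Big\}.$$

Fix a reference step size $\alpha$ and an integer $B\ge1$. A *learner with budget $B$* knows $\mathcal X$, $\phi$, $\lambda_0$ and all parameters. In round $t$ it plays $\lambda_t\in\mathcal X$, observes $f_t$ and $g_t$ in full, and then makes adaptive calls to $P_a(u,q)$ with any $u\in\mathcal X$, $q$ and $a$. A call costs $\lceil a/\alpha\rceil$, and the total cost per round is at most $B$.

The learner has no other access to $h$. It may randomize and has unlimited memory and computation. OBBO has budget $1$.

### 3.3 Bilevel Local Regret

With $F_t=0$ for $t\le0$, the regret of [3] is
$$BLR_w(T)=\frac1{\alpha^2}\sum_{t=1}^T\|\lambda_t-P_\alpha(\lambda_t,q_t)\|^2,\qquad q_t=\frac1w\sum_{i=0}^{w-1}\nabla F_{t-i}(\lambda_{t-i}).$$
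The drift measures are
$$V_{1,T}=\sum_{t=1}^T\sup_{\mathcal X}|F_{t+1}-F_t|,\qquad H_{2,T}=\sum_{t=2}^T\sup_{\mathcal X}\|\widehat\beta_t-\widehat\beta_{t-1}\|^2.$$

Let $\mathcal R^*$ be the infimum, over learners with budget $B$, of the worst-case expected regret. The worst case ranges over instances of any dimension that are fixed before play, satisfy Assumptions A–C, and have condition number at most $\chi$. We write
$$\gamma=\frac{\alpha G}{\rho S},\qquad \varepsilon=\frac\gamma{Bw}.$$

## 4 Online Bregman Bilevel Optimizers

Both algorithms use estimates $\widetilde\nabla_t$ of $\nabla F_t(\lambda_t)$, each of norm at most $G$. Let $\tilde q_t$ be their window average, with $\tilde q_0=0$, and let
$$\mathcal E=\sum_{t=1}^T\|\widetilde\nabla_t-\nabla F_t(\lambda_t)\|^2.$$
In the model of Section 3.2 one can take $\mathcal E=0$. The OBBO update is $\lambda_{t+1}=P_\alpha(\lambda_t,\tilde q_t)$.

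We describe the algorithms in units where $\alpha=\rho=S=1$ (Appendix A). In these units, write $P=P_1$ and $r(u,q)=\|u-P(u,q)\|$.

### 4.1 Multistep Algorithm

**Algorithm 1.** Set $\lambda_1=v_0=\lambda_0$. In round $t$:

1. Set $u_0=v_{t-1}$, and compute $u_i=P(u_{i-1},\tilde q_t)$ for $i=1,\dots,B$.
2. Set $v_t=u_B$. Let $\lambda_{t+1}$ be the point $u_{i-1}$ that minimizes $\|u_{i-1}-u_i\|$.

### 4.2 Accelerated Algorithm

Suppose $\chi\le\varepsilon^{-1/2}$, and put $\delta=\chi^{1/3}\varepsilon^{2/3}$. Let $J\ge1$ be the least integer with $4^{-J}\le\delta$.

**Subroutine** $\mathrm{Solve}(q)$. Set $p_0=\lambda_0$ and $\sigma_j=4^{j-J-1}$. For $j=1,\dots,J$:

1. Set $u_0^+=v_0=p_{j-1}$, $\bar\sigma_j=\sum_{l\le j}\sigma_l$ and $n_j=\lceil12\sqrt{\chi/\sigma_j}\rceil$.
2. For $i=1,\dots,n_j$, compute
$$u_i=\frac{(i-1)u_{i-1}^++2v_{i-1}}{i+1},\qquad u_i^+=P\Big(u_i,\ q+\sum_{l\le j}\sigma_l(u_i-p_{l-1})\Big),$$
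$$d_i=\nabla\phi(u_i)-\nabla\phi(u_i^+)-\bar\sigma_j(u_i-u_i^+),\qquad v_i=v_{i-1}-\frac i\chi d_i.$$
3. Set $p_j=u^+_{n_j}$.

The output is $p_J\in\mathcal X$. A point $u_i\notin\mathcal X$ causes no difficulty, because $P(u,q)=P(\lambda_0,q+\nabla\phi(\lambda_0)-\nabla\phi(u))$.

**Algorithm 2.** Divide time into periods of $m=\lceil52\delta/(B\varepsilon)\rceil$ rounds. Play $\lambda_0$ in the first period. During a period that starts in round $t_0$, run $\mathrm{Solve}(\tilde q_{t_0})$ at $B$ calls per round. Play its output throughout the next period.

## 5 Bilevel Local Regret Minimization

### 5.1 Upper Bounds

The first lemma bounds the cost of making one proximal step short.

**Lemma 5.1.** *Suppose Assumptions A and C hold with $\alpha=\rho=S=1$, and $\phi$ has condition number at most $\chi\le4^J$. Then $\mathrm{Solve}(q)$ makes at most $26\sqrt\chi\,2^J$ calls, and $r(p_J,q)\le5\cdot4^{-J}$.*

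The window average moves by $O(1/w)$ per round. Balancing this drift against Lemma 5.1 gives part (c) below.

**Theorem 5.2.** *Suppose Assumptions A–C hold and the estimates have norm at most $G$.*

*(a) OBBO started at $\lambda_0$ satisfies $BLR_w(T)\le\dfrac{4GST}{\alpha\rho w}+\dfrac{2\mathcal E}{\rho^2}$.*

*(b) Algorithm 1 satisfies $BLR_w(T)\le\dfrac{3S^2T}{\alpha^2}\Big(2\varepsilon+\dfrac{4\gamma^2}{w^2}\Big)+\dfrac{3\mathcal E}{\rho^2}$.*

*(c) If $\phi$ has condition number at most $\chi\le\varepsilon^{-1/2}$, Algorithm 2 satisfies $BLR_w(T)\le\dfrac{2S^2T}{\alpha^2}\Big(213\,\chi^{1/3}\varepsilon^{2/3}+\dfrac{4\gamma}w\Big)^2+\dfrac{2\mathcal E}{\rho^2}$.*

Under the assumptions of [3], the inner loop of OBBO gives $\mathcal E=O(1+H_{2,T}/T)$ (Appendix C). None of these bounds involves $V_{1,T}$.

### 5.2 Lower Bounds

Our main theorem shows that these rates are optimal.

**Theorem 5.3.** *Let $T\ge w\ge1$, $B\ge1$, $\chi\in[1,\infty]$ and $0<\gamma\le1$. For learners with budget $B$,*
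$$\mathcal R^*\asymp\frac{S^2T}{\alpha^2}\left(\frac{\gamma^2}{w^2}+\min\big\{\gamma^2,\ \varepsilon,\ \chi^{2/3}\varepsilon^{4/3}\big\}\right).$$
*The lower bound holds with linear $F_t$, with $H_{2,T}=0$, with separable $\phi$, and in dimension polynomial in $B$ and $T$.*

Theorem 5.3 uses a worst-case $\phi$ and does not restrict $V_{1,T}$. For the rate $T/w$, we can use a standard divergence and keep the variation small.

**Theorem 5.4.** *Let $T\ge w\ge3$, $S=\rho=1$ and $1/(Bw)\le\alpha G\le1$. Let $\phi(\lambda)=\sum_j\lambda[j]\log\lambda[j]$. There is a polytope $\mathcal X\subset(0,1]^{d_1}$, with $d_1\le\mathrm{poly}(T)\,e^{O(Bw\log(Bw))}$, on which every learner with budget $B$ has an instance satisfying Assumptions A–C and*
$$|F_t|\le G,\qquad H_{2,T}=0,\qquad V_{1,T}\le\frac{4GT}w,\qquad \mathbb E\,BLR_w(T)\ge c\,\frac{GT}{\alpha Bw},$$
*where $c>0$ is an absolute constant.*

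In both proofs, $h$ hides chains of random coordinates, which we call *locks*. The function $\phi$ is sharply curved where a lock is near zero, so a call opens only a few locks. Sharp curvature also shortens the proximal step, which would let the learner obtain small regret without progress.

To prevent this, we pair each lock $x$ with a mildly curved *key* $y$ under the constraint $y\le x$. A short step forces the keys to their upper limits. This holds the locks beyond the sharply curved region, where they cannot resist the subgradient of $h$. The step therefore stays long until the whole chain has been found.

## 6 Conclusions

With black-box proximal steps, the condition number of the divergence determines how far the OBBO rate can be improved. At one step per round, the optimal rate ranges from $T/w^{4/3}$ to $T/w$. Our lower bounds use high dimension and an adversarial regularizer, and they do not apply to a regularizer known in closed form. We have not determined the rates in fixed dimension, or the joint dependence on $\chi$ and a prescribed $V_{1,T}$.

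## A Notation and Preliminaries

Replace $\mathcal X$ by $\mathcal X/S$ and $\phi$ by $\phi(S\cdot)/(\rho S^2)$. Replace $h$ by $\alpha h(S\cdot)/(\rho S^2)$, and rescale $F_t$ in the same way as $h$. Step size $a$ becomes $a/\alpha$, and $\chi$ is unchanged. Regret is multiplied by $\alpha^2/S^2$, and $\mathcal E$ by $\alpha^2/(\rho S)^2$.

Throughout Appendices A and B we therefore assume $\alpha=\rho=S=1$ and $G=\gamma$. Then
$$BLR_w(T)=\sum_t r(\lambda_t,q_t)^2,\qquad \|\tilde q_t-\tilde q_{t-1}\|\le\frac{2\gamma}w,\qquad \sum_t\|\tilde q_t-q_t\|^2\le\mathcal E,\tag{1}$$
where the last inequality follows from Jensen's inequality. Also $r(\lambda_0,0)=0$.

Let $\Phi_q=\langle q,\cdot\rangle+h$ on $\mathcal X$, and $\Phi_q=+\infty$ elsewhere. The next lemma is standard [6].

**Lemma A.1.** *Let $u^+=P(u,q)$ and $d=\nabla\phi(u)-\nabla\phi(u^+)$. Then $d\in\partial\Phi_q(u^+)$, and*
$$r(u,q)^2\le\langle d,u-u^+\rangle\le\Phi_q(u)-\Phi_q(u^+),\qquad |r(u,q)-r(u,q')|\le\|q-q'\|.$$

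*Proof.* The inclusion is the optimality condition. The next two inequalities follow from strong convexity of $\phi$ and convexity of $\Phi_q$. The last holds because the minimizer of a $1$-strongly convex function is $1$-Lipschitz in its linear term. ∎

We also use cocoercivity [17, Theorem 2.1.5]: a convex function $\varphi$ on $\mathbb R^{d_1}$ with a $\chi$-Lipschitz gradient satisfies
$$\langle\nabla\varphi(u)-\nabla\varphi(v),u-v\rangle\ge\|\nabla\varphi(u)-\nabla\varphi(v)\|^2/\chi.\tag{2}$$

## B Proof of Main Results

### B.1 Upper Bounds

*Proof of Lemma 5.1.* Let $\Psi_j=\Phi_q+\sum_{l\le j}\frac{\sigma_l}2\|\cdot-p_{l-1}\|^2$, and let $p_j^*$ minimize $\Psi_j$, for $j=0,\dots,J$.

Fix a stage $j\ge1$. Lemma A.1 gives $d_i\in\partial\Psi_j(u_i^+)$. Since $\bar\sigma_j\le1/3$, we may apply (2) to $\phi-\frac{\bar\sigma_j}2\|\cdot\|^2$, which gives $\langle d_i,u_i-u_i^+\rangle\ge\|d_i\|^2/\chi$.

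Put $a_i=i/\chi$, $A_i=i(i+1)/(2\chi)$ and
$$U_i=A_i\big(\Psi_j(u_i^+)-\Psi_j(p_j^*)\big)+\tfrac12\|v_i-p_j^*\|^2.$$
By convexity and the identity $A_iu_i=A_{i-1}u_{i-1}^++a_iv_{i-1}$,
$$\begin{aligned}U_i-U_{i-1}&\le\big\langle d_i,\ A_{i-1}(u_i^+-u_{i-1}^+)+a_i(u_i^+-p_j^*)-a_i(v_{i-1}-p_j^*)\big\rangle+\tfrac12a_i^2\|d_i\|^2\\&=A_i\langle d_i,u_i^+-u_i\rangle+\tfrac12a_i^2\|d_i\|^2\le0.\end{aligned}$$
Thus $\frac{\sigma_j}2\|p_j-p_j^*\|^2\le\chi\|p_{j-1}-p_j^*\|^2/n_j^2$, and so $\|p_j-p_j^*\|\le\frac18\|p_{j-1}-p_j^*\|$.

Adding the inequalities $\Psi_j(p_j^*)\le\Psi_j(p_{j-1}^*)$ and $\Psi_{j-1}(p_{j-1}^*)\le\Psi_{j-1}(p_j^*)$ gives $\|p_{j-1}-p_j^*\|\le\|p_{j-1}-p_{j-1}^*\|$. By induction and the triangle inequality,
$$\|p_j-p_j^*\|\le8^{-j},\qquad \|p_j-p_{j-1}\|\le\tfrac98\,8^{1-j},\qquad \|p_J^*-p_{j-1}\|\le\tfrac97\,8^{1-j}.$$

Write $\delta_J=4^{-J}$. The vector $d^*=-\sum_j\sigma_j(p_J^*-p_{j-1})$ lies in $\partial\Phi_q(p_J^*)$ and has norm at most $\frac97\delta_J\sum_j2^{1-j}\le3\delta_J$.

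Let $p^+=P(p_J,q)$, $d=\nabla\phi(p_J)-\nabla\phi(p^+)$ and $I=\langle d,p_J-p^+\rangle$. Then $\|p_J-p^+\|\le\sqrt I$, and (2) gives $\|d\|\le\sqrt{\chi I}$. Monotonicity of $\partial\Phi_q$ yields
$$I\le\langle d,p_J-p_J^*\rangle-\langle d^*,p^+-p_J^*\rangle\le\sqrt{\chi I}\,8^{-J}+3\delta_J(\sqrt I+8^{-J}).$$
Since $\sqrt\chi\le2^J$, we obtain $I\le4\delta_J\sqrt I+3\delta_J^2$. Hence $r(p_J,q)\le\sqrt I\le5\delta_J$.

The number of calls is $\sum_jn_j\le13\sqrt\chi\sum_j2^{J+1-j}\le26\sqrt\chi\,2^J$. ∎

*Proof of Theorem 5.2.* By Lemma A.1 and summation by parts, the squared lengths of all steps of Algorithm 1 sum to at most
$$h(v_0)-h(v_T)+\sum_t\langle\tilde q_t,v_{t-1}-v_t\rangle\le\sum_t\langle\tilde q_t-\tilde q_{t-1},v_{t-1}-v_T\rangle\le\frac{2\gamma T}w.\tag{3}$$

(a) For $B=1$, the points $v_{t-1}$ are the OBBO iterates. Combine (3) with (1) and $r(\lambda_t,q_t)\le r(\lambda_t,\tilde q_t)+\|\tilde q_t-q_t\|$.

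(b) The selection rule and (3) give $\sum_tr(\lambda_t,\tilde q_{t-1})^2\le2\varepsilon T$. Moreover,
$$r(\lambda_t,q_t)\le r(\lambda_t,\tilde q_{t-1})+2\gamma/w+\|\tilde q_t-q_t\|.$$
Square and sum.

(c) The condition $\chi\le\varepsilon^{-1/2}$ gives $1\le\chi\le1/\delta\le4^J\le4/\delta$. By Lemma 5.1, the subroutine needs at most $52\sqrt{\chi/\delta}=52\delta/\varepsilon\le mB$ calls, so it finishes within a period.

The vector for which $\lambda_t$ was computed is at most $2m$ rounds old. In the first period this vector is $\tilde q_0=0$. Hence $r(\lambda_t,\tilde q_t)\le5\delta+4m\gamma/w\le213\delta+4\gamma/w$. Conclude as in (a). ∎

### B.2 Lower Bounds

Every hard instance has $f_t(\lambda,\beta)=\langle c_t,\beta\rangle$ and $g_t(\lambda,\beta)=\frac12\|\beta-\lambda\|^2$. Thus $F_t=\langle c_t,\cdot\rangle$ and $H_{2,T}=0$.

**The domain.** Fix positive integers $N,M,D$, and put $Z=52N$. Consider points $v=(z,x_1,y_1,\dots,x_N,y_N)$ whose components lie in $\mathbb R^{MD}$. For a number $R>Z$ given below, let $\mathcal P$ be the polytope
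$$z\ge0,\quad\langle\mathbf 1,z\rangle\le Z;\qquad 0\le y_i\le x_i,\quad\langle\mathbf 1,y_i\rangle\le2,\quad\langle\mathbf 1,x_i\rangle\le R\quad(1\le i\le N).$$
It is a product of blocks. Block $0$ is $z$, and block $i$ consists of the locks $x_i$ and the keys $y_i$.

**The geometry.** The set $\mathcal X$ is an affine image of $\mathcal P$. It depends on a parameter $\zeta$ and a scale $0<\ell\le1/(200\zeta N)$. We use two versions.

*Case H (Huber).* For $1\le\chi_0\le N$, set $\omega=\chi_0^{-1/2}$, $\zeta=\omega\sqrt N$ and $R=Z+\chi_0$. Let $\lambda=\ell(\zeta z,\omega x,y)$ and
$$\phi(\lambda)=\ell^2\Big(\tfrac{\zeta^2}2\|z\|^2+\tfrac12\|y\|^2+\sum_{i,j}\psi(x_i[j])\Big),\qquad \psi'(x)=\min\{x,\ 1+\omega^2(x-1)\}.$$
The second derivative in each coordinate of $\lambda$ is $1$ or $\chi_0$ wherever it exists. So $\phi$ has condition number at most $\chi_0$.

*Case E (entropy).* For $N^{-1/2}\le\zeta\le1$, set
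$$R=2Z,\qquad \tau=\frac1{8N\log(2R)},\qquad \omega=\ell\tau,\qquad \xi=\frac1{e^{1/\tau}-1}.$$
Let $\lambda=(\frac12+\ell\zeta z,\ \ell\omega(x+\xi),\ \frac12+\ell y)$, with scalars added entrywise. All entries lie in $(0,1]$, where the negative entropy $\phi$ is $1$-strongly convex. Here put $\psi'(x)=\tau\log(1+x/\xi)$, which satisfies
$$\psi'(bx)\le\psi'(x)+\tau\log b\qquad(b\ge1,\ x\ge0).\tag{4}$$

In both cases, up to an affine function, $\phi/\ell^2$ equals
$$\bar\phi(v)=\sum_j\psi_z(z[j])+\sum_{i,j}\big(\psi(x_i[j])+\psi_y(y_i[j])\big).$$
The three scalar functions are strictly convex. On $[0,\infty)$, $\psi_z'$ is $2\zeta^2$-Lipschitz and $\psi_y'$ is $2$-Lipschitz. Also $\psi'(0)=0$ and $\psi'(1)=1$.

Both cases have $\omega^2N\le\zeta^2$, $\zeta^2N\ge1$ and $R\le104N$. Therefore
$$\operatorname{diam}(\mathcal X)^2\le2\ell^2(\zeta^2Z^2+N\omega^2R^2+4N)\le(200\,\ell\zeta N)^2\le1.$$

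**The regularizer.** For $1\le p\le M$ and $0\le i\le N$, draw $s(p,i)$ independently and uniformly from $\{(p-1)D+1,\dots,pD\}$. Define the affine *pieces*
$$L_0(v)=\langle\mathbf 1,z\rangle,\qquad L_{p,k}(v)=2z[s(p,0)]-3k-x_k[s(p,k)]-24\sum_{i=1}^ky_i[s(p,i)]\quad(1\le k\le N).$$
The pieces $L_{p,1},\dots,L_{p,N}$ form *chain* $p$. Let $\bar h$ be the maximum of all pieces, and set $h(\lambda)=\ell^2\bar h(v)$. The point $v=0$ minimizes $\bar h$ on $\mathcal P$ for every draw, and its image is $\lambda_0$.

A piece is *active* at $v$ if it attains the maximum. If chain $p$ has an active piece, then $z[s(p,0)]>\frac12\langle\mathbf 1,z\rangle$. Hence at most one chain has active pieces at any point of $\mathcal P$.

**Calls.** A call with step size $a$ returns the minimizer $v$ of $a\bar h+\bar\phi-\langle\theta,\cdot\rangle$ on $\mathcal P$, where $\theta$ is determined by the arguments of the call. By the subdifferential rule for a maximum, there are nonnegative *weights* $\mu_L$ on the active pieces, summing to one, such that
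$$v=\arg\min_{\mathcal P}\Big\{a\sum_L\mu_LL+\bar\phi-\langle\theta,\cdot\rangle\Big\}.\tag{5}$$
This problem separates over blocks.

Let $v^\circ$ minimize $\bar\phi-\langle\theta,\cdot\rangle$ on $\mathcal P$. An index $j$ is *heavy* in block $i\ge1$ if $\psi'(x_i^\circ[j])>1/2$. It is heavy in block $0$ if it is the unique largest entry of the $z$-part of $\theta$. Other indices are *light*. These words always refer to block $i$ when applied to $s(p,i)$.

Heaviness depends only on $\theta$. A light index in block $i\ge1$ has $x_i^\circ[j]<1$. Each block has at most $W=R/x_*$ heavy indices, where $\psi'(x_*)=1/2$.

The next lemma limits what one call can reveal.

**Lemma B.1.** *Suppose $L_{p,k}$ is active at the output of a call with step size $a$. Then $s(p,0)$ is heavy, and at most $2a$ of $s(p,1),\dots,s(p,k-1)$ are light.*

*Proof.* Let $\mu_i$ be the weight of $L_{p,i}$, and let $\Lambda=\sum_{i\ge1}\mu_i\le1$.

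First let $s=s(p,0)$, so that $z[s]>z[j]$ for all $j\ne s$. Swapping $z[s]$ and $z[j]$ changes the objective in (5) by
$$(2a\Lambda+\theta[j]-\theta[s])\,(z[j]-z[s]),$$
where $\theta$ denotes the $z$-part. This change is positive because the minimizer is unique. Thus $\theta[j]<\theta[s]$ for all $j\ne s$, and $s$ is heavy.

Now let $1\le i<k$ and suppose $s=s(p,i)$ is light. We drop the block subscript and let $\theta$ denote the $x_i$-part. The inequality $L_{p,i}\le L_{p,k}$ gives $x[s]\ge3$.

Fix $y$ and apply the KKT conditions to $x$ in (5). There is a multiplier $\nu\ge0$, zero unless $\langle\mathbf 1,x\rangle=R$, such that
$$\psi'(x[j])\ge\theta[j]+a\mu_i\mathbb 1\{j=s\}-\nu,\qquad\text{with equality if }x[j]>y[j].$$
The same conditions hold for $(x^\circ,y^\circ)$, with a multiplier $\nu^\circ$ and without the term $a\mu_i$.

Suppose $\nu<\nu^\circ$. Then $\langle\mathbf 1,x^\circ\rangle=R$. For $j\ne s$, either $x^\circ[j]=y^\circ[j]$, or $\psi'(x^\circ[j])=\theta[j]-\nu^\circ<\psi'(x[j])$. In both cases $x[j]\ge x^\circ[j]-y^\circ[j]$. Summing over $j\ne s$ gives $R-x[s]\ge R-x^\circ[s]-2$. Then $x[s]<3$, a contradiction.

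Hence $\nu\ge\nu^\circ$. Since $x[s]\ge3>y[s]$,
$$a\mu_i=\psi'(x[s])-\theta[s]+\nu\ge1-(\theta[s]-\nu^\circ)\ge1-\psi'(x^\circ[s])\ge\tfrac12.$$
The weights sum to at most one, so at most $2a$ values of $i$ have this property. ∎

The next lemma shows that the step stays long before the end of a chain. Let $e_p$ be the unit vector in $\mathbb R^{d_1}$ for the coordinate $z[s(p,0)]$.

**Lemma B.2.** *Consider a call $P(\lambda,q)$ with $\lambda\in\mathcal X$ and $q=-\frac{3\ell}{2\zeta}e_p$. If $s(p,N)$ is light and $L_{p,N}$ is inactive at the output, then*
$$r(\lambda,q)\ge\frac\ell{20}\min\{1,1/\zeta\}.$$

*Proof.* Let $v'=(z',x',y')$ and $v=(z,x,y)$ be the input and output in $\mathcal P$, and write $s_0=s(p,0)$. By (5), $v$ minimizes
$$\sum_L\mu_LL(v)-\tfrac32z[s_0]+\mathcal D_{\bar\phi}(v,v')\tag{6}$$
on $\mathcal P$. Suppose for contradiction that
$$\bar r:=\frac{r(\lambda,q)}\ell=\big(\zeta^2\|z-z'\|^2+\omega^2\|x-x'\|^2+\|y-y'\|^2\big)^{1/2}<\tfrac1{20}\min\{1,1/\zeta\}.$$

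At $v$, the partial derivatives of $\mathcal D_{\bar\phi}(\cdot,v')$ in the $z$- and $y$-coordinates then have magnitude at most $1/10$. Those in the $x$-coordinates have magnitude at most $5/4$. Indeed, they are bounded by $1+\omega\bar r$ in Case H, and by $\psi'(R)\le1+\tau\log R$ in Case E.

*Step 1: chain $p$ has weight at least $1/4$.* If $z[j]>0$, then lowering $z[j]$ is feasible. Its coefficient in the linear part of (6) must therefore be at most $1/10$.

Let $\mu_0$ be the weight of $L_0$. If a chain $p'\ne p$ had positive weight, then $z[s(p',0)]$ would be positive with coefficient $\mu_0+2(1-\mu_0)\ge1$. So all weight lies on $L_0$ and chain $p$. Let $\mu_i$ be the weight of $L_{p,i}$, and put $\Lambda_i=\sum_{k\ge i}\mu_k$.

Suppose $\Lambda_1<1/4$. For $j\ne s_0$, the coefficient of $z[j]$ is $1-\Lambda_1>3/4$, so $z[j]=0$. The coefficient of $z[s_0]$ is $\Lambda_1-\frac12<-\frac14$, so $z[s_0]=Z$. Since $L_0$ is active,
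$$Z\ge L_{p,N}(v)\ge2Z-51N-x_N[s(p,N)],$$
which gives $x_N[s(p,N)]\ge1$. But $\mu_N=0$, so block $N$ of $v$ equals block $N$ of $v^\circ$. This contradicts the lightness of $s(p,N)$.

Thus $\Lambda_1\ge1/4$. Let $i^*$ be the largest index with $\Lambda_{i^*}\ge1/8$. Then
$$\sum_{i=1}^{i^*}\mu_i>\tfrac18.\tag{7}$$

*Step 2: the first $i^*$ keys are at their limits.* Fix $1\le i\le i^*$, put $s=s(p,i)$, and drop the block subscript. Suppose $y[s]<2$. Form a direction from the following changes, each at unit rate.

- Raise $y[s]$.
- If $\langle\mathbf 1,y\rangle=2$, lower another positive entry of $y$.
- If $x[s]=y[s]$, raise $x[s]$. If in addition $\langle\mathbf 1,x\rangle=R$, lower an entry with $x[j]>y[j]$. Such an entry exists because $R>2$.

This direction is feasible. The derivative of (6) along it is at most $-24\Lambda_i+\frac2{10}+\frac52<0$, contradicting optimality.

Hence $y[s]=2$, all other entries of $y$ vanish, and $x[s]\ge2$. The input also lies in $\mathcal P$, so
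$$x'[s]\ge y'[s]\ge2-\bar r\ge1.$$

*Step 3: the corresponding pieces carry little weight.* Keep $i\le i^*$, and suppose $\mu_i>0$. Then $L_{p,i}\ge L_0$ at $v$, so $x[s]\le Z$. Define $\nu$ by
$$\mu_i=\psi'(x[s])-\psi'(x'[s])+\nu.\tag{8}$$

Suppose $\nu>0$. Raising $x[s]$ would lower (6), so $\langle\mathbf 1,x\rangle=R$ and $\sum_{j\ne s}x[j]\ge R-Z$. Moving mass from any other positive entry to $x[s]$ is feasible, since $y[j]=0$ for $j\ne s$. Optimality therefore gives
$$\psi'(x'[j])-\psi'(x[j])\ge\nu\qquad\text{whenever }j\ne s\text{ and }x[j]>0.\tag{9}$$

In Case H, (9) gives $x'[j]-x[j]\ge\nu$, and it gives $x'[j]-x[j]\ge\chi_0\nu$ if $x[j]\ge1$. The entries $x[j]$ with $j\ne s$ sum to at least $\chi_0$. So either one of them is at least $1$, or at least $\chi_0$ of them are positive. Entries with $x[j]=0$ have $x'[j]-x[j]\ge0$. Using $\langle\mathbf 1,x'\rangle\le R$, we obtain
$$x[s]-x'[s]\ge\sum_{j\ne s}(x'[j]-x[j])\ge\chi_0\nu.$$
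Both $x[s]$ and $x'[s]$ are at least $1$, where $\psi'$ has slope $\omega^2=1/\chi_0$. Whatever the sign of $\nu$, (8) now gives $\mu_i\le2\omega^2|x[s]-x'[s]|$. By Cauchy–Schwarz,
$$\sum_{i=1}^{i^*}\mu_i\le2\omega\sqrt N\,\bar r=2\zeta\bar r<\tfrac1{10},$$
contradicting (7).

In Case E, if $\nu>0$, then $\sum_{j\ne s}x'[j]\le R\le2\sum_{j\ne s}x[j]$. Some $j\ne s$ with $x[j]>0$ therefore has $x'[j]\le2x[j]$. By (4) and (9), $\nu\le\tau\log2$. Also,
$$\psi'(x[s])-\psi'(x'[s])\le\psi'(R)-\psi'(1)\le\tau\log R.$$
Whatever the sign of $\nu$, (8) gives $\mu_i\le\tau\log(2R)=1/(8N)$. This again contradicts (7). ∎

We now build a stream from the chains. Divide time into *epochs* of $2w$ rounds, and use the epochs whose first halves lie within the horizon. Their number is $\lfloor(T+w)/(2w)\rfloor\in[T/(3w),T/w]$. Set $c_t=0$ outside these first halves. During a first half, $wq_t$ is then the sum of the coefficients seen so far in the current epoch.

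**Lemma B.3.** *Let $m$ be an integer with $1\le m\le w/3$, let $N=10mB$, and let*
$$\ell=\min\Big\{\frac1{200\zeta N},\ \frac{\zeta N\varepsilon}{15}\Big\}.$$
*In either geometry, for suitable $M$ and $D$, every learner with budget $B$ has an instance with*
$$\mathbb E\,BLR_w(T)\ge\frac{T\ell^2}{14400}\min\{1,\zeta^{-2}\}.$$

*Proof.* Place $\lfloor w/(3m)\rfloor\ge w/(6m)$ consecutive *phases* of $3m$ rounds in each first half, and set $c_t=0$ in any remaining rounds. Let $M$ be the total number of phases.

Put $b=3\ell w/(2\zeta m)$. The choice of $\ell$ gives $b\le\gamma$. In phase $p$, set $c_t=-be_p$ for $m$ rounds, then $c_t=0$ for $m$ rounds, then $c_t=be_p$ for $m$ rounds. In the $m$ middle rounds, $q_t=-\frac{3\ell}{2\zeta}e_p$ regardless of the learner's actions. There are at least $T/18$ middle rounds in total.

In each middle round, treat the evaluation of $P(\lambda_t,q_t)$ in the regret as an extra call of cost $1$, whose answer is withheld from the learner. There are at most $(B+1)T$ calls altogether.

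Consider a simulated game that discloses indices as follows.

1. At the start of phase $p$, disclose $s(p,0)$.
2. Whenever a call with step size $a$ is issued in the first $2m$ rounds of the phase, disclose the next $3\lceil a\rceil$ indices of chain $p$.
3. After these $2m$ rounds, disclose the rest of chain $p$.

Each call is answered, after any disclosure it triggers, using only $L_0$ and the pieces whose indices are all disclosed. Rule 2 discloses at most $3(2mB+m)\le9mB<N$ indices per phase. Thus $s(p,N)$ stays undisclosed through the middle rounds.

Call the simulation *bad* if, when some call is issued, an undisclosed index is heavy for that call. Given the simulated history and the learner's random bits, the undisclosed indices are independent and uniform. A union bound gives
$$\Pr(\text{bad})\le(B+1)T\,M(N+1)\,W/D.$$
Choose the least $D$ that makes this at most $1/2$.

Suppose the simulation is not bad. We show by induction over calls that it agrees with the real game. Consider the real output of the next call. By Lemma B.1, no wholly undisclosed chain is active there. If the current chain was disclosed through stage $j$, then any active $L_{p,k}$ has
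$$k\le j+2a+1\le j+3\lceil a\rceil.$$
So the simulation uses every active piece. The real and simulated regularizers therefore agree near the real output. By strict convexity, the two calls have the same answer.

In particular, at each extra call $s(p,N)$ is light and $L_{p,N}$ is inactive. Lemma B.2 thus applies in every middle round. This event has probability at least $1/2$, which gives the stated bound on average over the indices. Some fixed choice of indices attains it. ∎

*Proof of Theorem 5.3.* Always playing $\lambda_0$ gives $r(\lambda_0,q_t)\le\|q_t\|\le\gamma$. This bound and Theorem 5.2(b,c), with $\mathcal E=0$, give the upper bound. Part (c) applies exactly when $\chi^{2/3}\varepsilon^{4/3}\le\varepsilon$.

For the lower bound of order $T\gamma^2/w^2$, we follow [9]. Take $\mathcal X=[-\frac12,\frac12]$, $h=0$ and $\phi(\lambda)=\lambda^2/2$. Number the rounds within each first half. In odd rounds, let $c_t=\pm\gamma$ with a fresh uniform sign. In even rounds, let $c_t=-c_{t-1}$.

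There are at least $T/6$ such odd rounds. In each of them, $q_t=c_t/w$ is independent of $\lambda_t$. With probability at least $1/2$, the step points toward an endpoint at distance at least $1/2$, and then it has length at least $\gamma/(2w)$. The expected regret is at least $T\gamma^2/(48w^2)$.

For the other term, put
$$N_*=\min\{Bw,\ \varepsilon^{-1/2},\ (\chi/\varepsilon)^{1/3}\},\qquad\text{so that}\qquad(N_*\varepsilon)^2=\min\{\gamma^2,\varepsilon,\chi^{2/3}\varepsilon^{4/3}\}.$$
If $N_*<3B$, then $N_*\varepsilon<3\gamma/w$, and the preceding bound suffices.

Otherwise, let $m=\lfloor N_*/(3B)\rfloor$. Then $1\le m\le w/3$ and $N=10mB\in[N_*,4N_*]$. Apply Lemma B.3 in Case H with $\chi_0=\min\{\chi,N\}$. Here $\zeta\ge1$ and
$$\frac\ell\zeta=\min\Big\{\frac\chi{200N^2},\ \frac1{200N},\ \frac{N\varepsilon}{15}\Big\}\ge\frac{N_*\varepsilon}{3200},$$
because $\chi\ge N_*^3\varepsilon$ and $1\ge N_*^2\varepsilon$. This gives regret $\Omega(T(N_*\varepsilon)^2)$. The larger of the two lower bounds is at least half their sum.

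Finally, $W=2R=O(N)$, $N\le4Bw$ and $M\le T$. So $d_1=(2N+1)MD$ is polynomial in $B$ and $T$. ∎

*Proof of Theorem 5.4.* Since $S=\rho=1$, the normalization leaves $\phi$ unchanged, and $\gamma=\alpha G$. Take $m=\lfloor w/3\rfloor$, so that $2Bw\le N\le10Bw/3$. Use Case E with $\zeta=(\gamma N)^{-1/2}$, which lies in $[N^{-1/2},1]$.

Since $N\varepsilon\ge2\gamma$, Lemma B.3 has $\ell=\sqrt{\gamma/N}/200$. It gives normalized regret $\Omega(\gamma T/(Bw))$, which is $\Omega(GT/(\alpha Bw))$ in the original units.

In those units, each $c_t$ has at most one nonzero entry, of magnitude at most $G$. As $\mathcal X\subset(0,1]^{d_1}$, we have $|F_t|\le G$. Each epoch contains one phase, and a phase changes $F_t$ at most four times, by at most $G$ each time. Thus $V_{1,T}\le4GT/w$.

The dimension bound follows from $W=R(e^{1/(2\tau)}+1)=e^{O(N\log N)}$. ∎

## C Bilevel Local Regret Comparison

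### C.1 OBBO

Assume the conditions of [3] recalled in Section 3.1, and let $T\ge4$. OBBO estimates the hypergradient by differentiating through $K$ inner gradient steps of size $\eta<1/\ell_{g,1}$, started from the previous inner iterate $\beta_t$. Its choice of $K$ ensures $(1-\eta\mu_g)^{K-1}\le1/T$. By the chain rule,
$$\|\widetilde\nabla_t\|\le\ell_{f,0}\Big(1+\eta\ell_{g,1}\sum_{k\ge0}(1-\eta\mu_g)^k\Big)=\ell_{f,0}(1+\kappa_g)=G.$$

Put $b_t=\|\beta_t-\widehat\beta_t(\lambda_t)\|$. Lemma 6 of [10], as restated in [3], gives
$$\|\widetilde\nabla_t-\nabla F_t(\lambda_t)\|\le C(1-\eta\mu_g)^{(K-1)/2}(1+b_t),$$
where $C$ depends only on the smoothness and strong convexity constants. The inner loop is a contraction and $\widehat\beta_t$ is $\kappa_g$-Lipschitz, so
$$b_t\le\tfrac12b_{t-1}+\kappa_gS+\sup_{\mathcal X}\|\widehat\beta_t-\widehat\beta_{t-1}\|.$$
Thus $\sum_tb_t^2=O(b_1^2+\kappa_g^2S^2T+H_{2,T})$. For fixed problem constants and initial error, this gives $\mathcal E=O(1+H_{2,T}/T)$ along any outer sequence. Theorem 5.2(a) then gives OBBO the regret bound $O(T/w+1+H_{2,T}/T)$.

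This derivation does not rely on the regret theorem of [3]. The proof there bounds $F_{t-i}(\lambda_{t+1-i})-F_{t-i}(\lambda_{t-i})$ using the displacement $\lambda_{t+1}-\lambda_t$, which smoothness does not justify for $i\ge1$. Inequality (3) avoids that step.

### C.2 Summary of Rates

The table treats $G$, $S$, $\alpha$ and $\rho$ as constants, with $\gamma\le1$ and $T\ge w$. The minimax rates are for learners that make one black-box proximal step per round.

| Result | Geometry | $BLR_w(T)$ |
|---|---|---|
| OBBO, as stated in [3] | any | $O(T/w+V_{1,T}+\kappa_g^2H_{2,T})$ |
| OBBO, Theorem 5.2(a) | any | $O(T/w+H_{2,T}/T)$ |
| Minimax, Theorem 5.3 | Euclidean | $\Theta(T/w^{4/3})$ |
| Minimax, Theorem 5.3 | $\chi\le\sqrt w$ | $\Theta(\chi^{2/3}T/w^{4/3})$ |
| Minimax, Theorem 5.3 | $\chi\ge\sqrt w$ | $\Theta(T/w)$ |
| Minimax, Theorems 5.2(a) and 5.4 | entropy, with $V_{1,T}\le4GT/w$ and $H_{2,T}=0$ | $\Theta(T/w)$ |
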